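# Feasible Reachable Pruning from Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe goal reaching is hard to learn because a failed episode reveals very little. Qin et al. (2024) encode the task in a feasible reachable (FR) function with values $0$ and $\pm\gamma^n$, and report that pruning with it saves samples. We determine what such pruning can guarantee when one FR function is linear in $d$ known features and nothing is assumed about the dynamics. For general rewards, this assumption admits exponentially hard problems. For goal reaching, we prove that if $1/\gamma$ is not an algebraic integer, a learner with deadline $C$ fails in at most $\min\{dC,\ d^2\ln(2C+1)\}$ episodes in total. The bound holds for any number of states and actions, under adversarial initial states and disturbances, and is optimal within a factor $O(\log d)$. In deterministic systems, adding a linear critic yields exactly reward-optimal safe trajectories with at most $d$ constraint violations. The arithmetic condition is necessary for a bound of order $dC$. For rational $\gamma$, a polynomial bound exists if and only if $1/\gamma$ is not an integer. The dependence on the dimension is linear at $\gamma=0.99$ and $d^{\Theta(\log d)}$ at $\gamma=1/2$.

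## 1. Introduction

Many control tasks ask an agent to arrive at a target before a deadline without entering a forbidden set. Until its first success, the agent sees only violations and timeouts. Qin et al. (2024) propose to confine exploration to the states from which safe arrival is possible. They describe these states by the FR function, which equals $\gamma^n$ if the goal is reached in $n$ steps, $-\gamma^n$ if a constraint is violated in $n$ steps, and $0$ otherwise.

Their experiments indicate a gain in sample efficiency, but their analysis takes the evaluation of this function for granted. The underlying question remains: *if an approximator can represent the FR function, can an agent learn to arrive safely after few failures?*

General theory suggests that it cannot, since a linear optimal value function does not prevent exponential sample complexity (Weisz et al., 2021). The same obstacle appears here. A timeout gives only an upper bound on a value. Combining $d$ such bounds linearly can multiply the error by $d$, whereas "just in time" and "too late" differ by the factor $1/\gamma$ only.

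The special form of the FR function removes this obstacle. For $\gamma=99/100$, a value $\pm\gamma^n$ has magnitude at most $\gamma^k$ exactly when its numerator is divisible by $11^k$. Divisibility survives every integer linear combination, so bounds can be transferred between states without loss. Our main contributions are:

- **Near-optimal failure bounds.** If $1/\gamma$ is not an algebraic integer, linearity of the discounted arrival time of a single unknown policy gives at most $\min\{dC,d^2\ln(2C+1)\}$ failures (Theorems 5.3 and 5.5). Theorem 6.1 nearly matches this. For rational $\gamma$ and integer features, a variant runs in polynomial time.
- **The constrained control problem.** We solve the reward-maximization problem of Qin et al. exactly, with at most $d$ violations. The critic needs to be linear only on actions that can still succeed (Theorem 5.6).
- **An arithmetic dichotomy.** The minimax number of failures is $O(dC)$ exactly when $1/\gamma$ is not an algebraic integer. It is at most quasi-polynomial for every $\gamma$, and superpolynomial when $1/\gamma$ is an integer (Corollary 6.3).

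## 2. Related Work

**Feasible regions** are learned through reachability functions (Hsu et al., 2021; Yu et al., 2022), constraint decay functions (Yang et al., 2023) and the FR function (Qin et al., 2024). These works do not bound the number of failures under function approximation. Guarantees such as those of Amani et al. (2021) assume a linear transition model.

**Linear realizability** suffices in deterministic finite-horizon systems (Wen & Van Roy, 2013). This is the closest earlier result, and Section 5.3 borrows its idea of learning from the last uncertain step. It excludes disturbances, and it requires the value *truncated at the deadline* to be linear, which does not follow from linearity of the FR function. Du et al. (2020) tolerate an error of order $\text{gap}/\sqrt d$, but truncation causes an error comparable to the gap.

Weisz et al. (2021) prove an $e^{\Omega(d)}$ lower bound for discounted problems. TensorPlan uses a simulator and is exponential in the number of actions (Weisz et al., 2022). Recent algorithms for deterministic dynamics assume Bellman completeness (Mhammedi et al., 2026) or linearity for all policies (Ke et al., 2026). To our knowledge, no polynomial bound was known under our assumption.

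**Techniques** from several areas enter the proofs. Raising lower bounds on distances goes back to Korf (1990), version-space counting to Littlestone (1988), and the mistake bound for lattices to Helmbold et al. (1992). Determinant exchange underlies barycentric spanners (Awerbuch & Kleinberg, 2008) and valuated matroids (Dress & Wenzel, 1992; Murota, 1996). Lemma 5.4 is a non-Archimedean analogue of the transform of Forster (2002), with the dense-subspace step of Diakonikolas et al. (2021). Our entrywise polynomial arguments follow Frankl & Wilson (1981) and Alon (2009). Bukh (2017) and Alon & Solymosi (2021) study how the arithmetic of entries restricts rank. Monsky (1970) is the classical use of a valuation on a real problem.

## 3. Preliminary

### 3.1. Problem formulation

The state space $\mathcal X$ contains disjoint sets of goal states and violating states, both terminal. Every other state $x$ has a finite nonempty action set $\mathcal U(x)$. Let $\mathcal Z$ be the set of pairs $z=(x,u)$. Each pair has a nonempty set $f(z)$ of possible successors. The system is *deterministic* if these sets are singletons.

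An episode starts at a non-terminal state and ends at a terminal state or after $C$ steps. It *fails* unless it ends at a goal. An adversary who knows the system and the history chooses the initial states and the successors. We write $z_t=(x_t,u_t)$, and $A_t$ for the set of pairs available at $x_t$. At a violating state $A_t=\emptyset$, and $\min\emptyset=\infty$.

The learner knows $C$, a discount factor $\gamma\in(0,1)$ and a feature map $\phi:\mathcal Z\to\mathbb R^d$. It observes its own trajectories. It does not know $f$ and has no simulator.

For a deterministic system with an unknown reward function $r$, observed along trajectories, we also consider the problem of Qin et al., with rewards counted until arrival:

$$\max\ \sum_{t=0}^{T-1}\gamma^t r(z_t)\quad\text{s.t. } x_0,\dots,x_{T-1}\text{ are non-terminal},\ \ x_T\text{ is a goal},\ \ T\le C. \tag{1}$$

## 4. Feasible Reachable Certificate

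Let $\Gamma=\{0\}\cup\{\pm\gamma^n:n=0,1,\dots\}$. For $H:\mathcal Z\to\Gamma$ define $N_H(z)$ by $|H(z)|=\gamma^{N_H(z)}$, with $\gamma^\infty=0$. Let $\mathcal H$ be the set of functions $\langle\theta,\phi(\cdot)\rangle$, $\theta\in\mathbb R^d$, whose values all lie in $\Gamma$.

**Definition 4.1 (FR Certificate).**

1) A function $G:\mathcal Z\to\Gamma$ is an *FR certificate* if, for every $z$ and every non-goal $x'\in f(z)$,
$$N_G(z)\ge 1+\min_{u}N_G(x',u). \tag{2}$$
The minimum is $\infty$ when $x'$ is violating.

2) The certificate *covers* $x$ if $\min_uN_G(x,u)\le C-1$.

3) $M(\gamma,d,C)$ is the minimax expected total number of failed episodes, when $\mathcal H$ contains a certificate that covers all initial states. Learners may be randomized.

Every stationary policy $\pi$ gives a certificate $\gamma^{N^\pi}$, where $N^\pi(z)$ is the worst-case number of further steps that $\pi$ needs to arrive safely after $z$. It therefore suffices that *one* successful policy has a linear $\gamma^{N^\pi}$. In a deterministic system, this function is the ordinary action value for the reward that pays $1$ on arrival.

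**Definition 4.2 (Optimal FR Function; Qin et al., 2024).** In a deterministic system, $F^*(x)=\gamma^n$ if the shortest safe path to a goal has length $n$. If a violation is unavoidable and can be delayed for at most $n$ steps, then $F^*(x)=-\gamma^n$. Otherwise $F^*(x)=0$. We put $G^*(z)=F^*(f(z))$.

Thus $F^*$ equals $1$ at goals and $-1$ at violating states. Elsewhere it satisfies the risky Bellman equation
$$F^*(x)=\gamma\max_uG^*(x,u). \tag{3}$$

**Definition 4.3 (Regular Discount).** The factor $\gamma$ is *regular* if $1/\gamma$ is not a root of a monic integer polynomial.

All but countably many $\gamma$ are regular. A fraction $a/b$ in lowest terms is regular exactly when $a\ge2$, as for $0.9$, $0.95$ and $0.99$.

## 5. Method and Theoretical Analysis

We first show how failures become pruning rules. We then reduce the dependence on the deadline to a logarithm. Finally, we treat rewards and persistent safety.

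### 5.1. Feasible Reachable Pruning

**Definition 5.1 (Pruner).** Fix an unknown $G\in\mathcal H$. A *claim* $(z,k)$, with $1\le k\le C$, is true if $N_G(z)\ge k$. A *pruner* stores true claims and *certifies* claims from them, never certifying a false one. It has *capacity* $\kappa$ if at most $\kappa$ true claims can be inserted, each uncertified at the time of insertion.

The *version-space pruner* certifies a claim if it holds for every $H\in\mathcal H$ that satisfies the stored claims.

**Theorem 5.2 (Capacity).**

(a) *If $\gamma$ is regular, the version-space pruner has capacity $dC$.*

(b) *Let $\gamma=a/b$ in lowest terms with $a\ge2$, and let the features be integer vectors of norm at most $R\ge1$. Represent $(z,k)$ by $a^{C-k}\phi(z)$, and certify it when this vector is an integer combination of the stored vectors. This is a pruner of capacity $d(1+C\log_2a+\log_2R)$. Its operations take polynomial time and use only observed features.*

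(c) *For every $\gamma$ and $d\ge2$, the version-space pruner has capacity $C\,d^{O_\gamma(\log d)}$. This remains true when $\mathcal H$ is enlarged to all $\Gamma$-valued functions within uniform distance $\gamma^Cd^{-c_\gamma\log d}$ of a linear function, for a suitable constant $c_\gamma$.*

*Proof.* See Appendix B.1.

**Algorithm 1: Feasible Reachable Pruning**

1. At time $t$, choose $z\in A_t$ for which $(z,C-t)$ is uncertified. If there is none, act arbitrarily.
2. After a failed episode, take the last $t$ at which $(z_t,C-t)$ was uncertified, and insert that claim.

**Theorem 5.3 (Failure Bound).** *Let $G$ be an FR certificate covering all initial states. With a pruner of capacity $\kappa$ for $G$, Algorithm 1 fails at most $\kappa$ times. In particular, $M(\gamma,d,C)\le dC$ for regular $\gamma$.*

*Proof.* See Appendix B.2.

### 5.2. Balanced Pruning

Algorithm 1 may raise a distance estimate by only one step per failure. For long deadlines, we want each failure to refute a fixed fraction of all hypotheses. Inequality (2) is unchanged when a constant is added to $N_G$, and we use this freedom to balance the hypotheses.

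**Lemma 5.4 (Balancing).** *Let $\gamma$ be regular.*

(a) *There are at most $(2C+1)^d$ distinct functions $\min\{N_H,C\}$ with $H\in\mathcal H$. We call them patterns.*

(b) *For every finite nonempty $V\subseteq\mathcal H\setminus\{0\}$, there are $V'\subseteq V$ and real numbers $c_H$ such that, for every $z$, the minimum*
$$\hat N(z)=\min_{H\in V'}\big(N_H(z)+c_H\big)$$
*is attained by at least $|V|/d$ members of $V'$.*

*Proof.* See Appendix B.3.

**Algorithm 2: Balanced Feasible Reachable Pruning**

1. Let $V$ contain one representative of each pattern other than the constant $C$.
2. Before each episode, compute $\hat N$ from $V$. At time $t$, choose $z_t\in A_t$ minimizing $\hat N$.
3. After a failed episode of $T$ steps, keep only those $H\in V$ that satisfy
$$\min_{A_0}N_H\le C-1,\qquad N_H(z_t)\ge\min\Big\{C,\ 1+\min_{A_{t+1}}N_H\Big\}\quad(0\le t<T). \tag{4}$$

**Theorem 5.5 (Logarithmic Dependence on the Deadline).** *If $\gamma$ is regular and $\mathcal H$ contains a certificate covering all initial states, Algorithm 2 fails at most $d^2\ln(2C+1)$ times. Hence*
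$$M(\gamma,d,C)\le\min\{dC,\ d^2\ln(2C+1)\}.$$

*Proof.* See Appendix B.4.

### 5.3. Optimal Control in the FR Region

Now let the system be deterministic, and suppose that the signed function $G^*$ is linear. Call $z$ *timely* at time $t$ if $G^*(z)\ge\gamma^{C-t-1}$. Positivity of $G^*$ would not be enough for (1), because an agent could follow a rewarded loop beside the goal forever. For timely $z$, let $Q_t^*(z)$ be the largest return from time $t$ among continuations that begin with $z$ and satisfy the constraints of (1).

Besides a pruner, the learner keeps two tables of exact values, one for $G^*$ and one for $Q^*$. A value is *known* if its feature vector lies in the span of those in its table. A pair $z$ is *resolved* at time $t$ if $G^*(z)$ is known or $(z,C-t)$ is certified. The learner can tell whether a resolved pair is timely.

**Algorithm 3: Reward-Optimal Pruning**

At each step, apply the first available rule.

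1. Choose an unresolved pair.
2. Choose a timely pair whose $Q_t^*$ is unknown.
3. Choose a timely pair with the largest $Q_t^*$.
4. Choose a pair not known to have $G^*<0$, or any pair if there is none.

After the episode, make the single insertion specified in Appendix B.5.

**Theorem 5.6 (Exact Solution of the Constrained Problem).** *Let the system be deterministic, let $G^*\in\mathcal H$, and let (1) be feasible from every initial state.*

(a) *Suppose that $Q_t^*(z)=\langle\omega,\psi_t(z)\rangle$ on timely pairs, for known features $\psi_t(z)\in\mathbb R^{d'}$. With a pruner of capacity $\kappa$, Algorithm 3 has at most $d$ violations and at most $d+\kappa$ failures. It solves (1) exactly in all but $d+\kappa+d'$ episodes. For regular $\gamma$, one may take $\kappa=dC$.*

(b) *If $\gamma$ is regular and rewards are ignored, a variant of Algorithm 2 has at most $d$ violations and at most $d+d^2\ln(2C+1)$ failures.*

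*Proof.* See Appendix B.5.

### 5.4. Persistent Safety

Under disturbances, a violation no longer reveals an exact value. Violations can nevertheless be bounded independently of the episode length.

**Theorem 5.7 (Horizon-Free Safety).** *Let $\gamma$ be any rational number in $(0,1)$, and allow $C=\infty$. Suppose that some $G\in\mathcal H$ has the following properties. Every initial state has an action with $G\ge0$. If $G(z)\ge0$, every successor of $z$ is a goal or a non-terminal state having an action with $G\ge0$. Then some learner incurs at most $\binom{d+2}{3}+1$ violations.*

*Proof.* See Appendix B.6.

The second property holds for the worst-case optimal FR function. The theorem also applies to pure safety problems, in which there are no goals.

## 6. Lower Bounds

This section answers three questions:

1. Are the failure bounds optimal?
2. Is the arithmetic condition an artifact of the proof?
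3. Would another encoding of the task work equally well?

### 6.1. Optimality

**Theorem 6.1.** *Let $m=d-1\ge2$. For every $\gamma$,*
$$M(\gamma,d,C)\ge\begin{cases}C(m-1)/4,& C\le m,\\ \lfloor\log_mC\rfloor\, m(m-1)/4,& C\ge m.\end{cases}$$

*Proof.* See Appendix B.7.

For regular $\gamma$, we therefore have $M=\Theta(dC)$ when $C<d$, and Theorem 5.5 is always optimal within $O(\log d)$.

### 6.2. Arithmetic of the Discount Factor

**Theorem 6.2.**

(a) *If $\gamma$ is not regular, then $M(\gamma,d,1)=\Omega(d^{1+\alpha})$ for some $\alpha=\alpha(\gamma)>0$.*

(b) *Let $\gamma=1/q$ for a fixed integer $q\ge2$, and let $C\ge\log_2d$. Then $M\ge d^{\Omega(\log\log d)}/C-1$. If $q$ is a prime power, then $M\ge d^{\Omega(\log d)}/C-1$. Both bounds hold in deterministic systems with a fixed initial state and $G^*\in\mathcal H$.*

*Proof.* See Appendix B.8.

Theorems 5.2, 5.3 and 6.2 together give the following classification.

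**Corollary 6.3 (Dichotomy).**

1) *$M(\gamma,d,C)=O(dC)$ if and only if $1/\gamma$ is not an algebraic integer.*

2) *For rational $\gamma$, $M$ is polynomially bounded in $(d,C)$ if and only if $1/\gamma$ is not an integer.*

3) *If $1/\gamma$ is a prime power and $\log_2d\le C\le d^{O(1)}$, then $M=d^{\Theta(\log d)}$.*

### 6.3. Other Encodings

Two neighboring assumptions lead to exponential complexity. The examples are variations of known ones, and the second adapts Weisz et al. (2021).

**Proposition 6.4.** *For every fixed $\gamma$, there are deterministic systems that require $e^{\Omega(d)}$ steps in expectation before the first arrival, under either of these assumptions:*

(a) *the arrival time $N_{G^*}$ is linear;*

(b) *the optimal discounted action value is linear, for a deterministic arrival reward that may depend on the pair.*

*Proof.* See Appendix B.9.

## 7. Conclusion

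For all but countably many discount factors, one linear FR function suffices for safe goal reaching, and we have determined the number of failures within a factor $O(\log d)$. The reason is the form $\gamma^n$ of its values, which allows the information in a timeout to generalize without amplification of error.

The results have limits. The polynomial bounds require exact linearity, and only the quasi-polynomial bound is shown to tolerate error. Linearity is assumed at the given $\gamma$, so the dichotomy compares problem classes and is not a rule for tuning $\gamma$ on a fixed task. Disturbances are treated in the worst case, and no efficient implementation of Algorithm 2 is claimed. It remains open which irrational non-regular factors admit polynomial bounds.

## A. Valuations and Determinants

### A.1. The Valuation

Let $\mathbb K=\mathbb Q(\gamma)$. Rank does not change under field extension, so the $\mathbb K$-span of $\mathcal H$ has dimension at most $d$.

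**Lemma A.1.** *If $\gamma$ is regular, there are an integer $e\ge1$ and a map $\nu:\mathbb K\to\frac1e\mathbb Z\cup\{\infty\}$, infinite only at $0$, such that*
$$\nu(yy')=\nu(y)+\nu(y'),\qquad \nu(y+y')\ge\min\{\nu(y),\nu(y')\},\qquad\nu(\gamma)=1.$$
*Consequently $\nu(H(z))=N_H(z)$ for every $H\in\mathcal H$.*

*Proof.* If $\gamma$ is transcendental, take the order of vanishing at $0$ of a rational function. Otherwise $\mathbb K$ is a number field and $1/\gamma$ lies outside its ring of integers. Some prime ideal then has a positive exponent $e$ in the fractional ideal $(\gamma)$. Divide the valuation at this prime by $e$. ∎

### A.2. Exchange

**Lemma A.2.** *Let $B$ be an $m\times m$ matrix of rank at most $D$ over a field with absolute value $|\cdot|$. Put $w=1$ if $|\cdot|$ is ultrametric, and $w=D$ otherwise. Suppose that*
$$|B_{ij}|\le L\ \text{ for all }i,j,\qquad|B_{ij}|\le\varepsilon\ \text{ for }j<i,\qquad|B_{ii}|\ge\lambda w\varepsilon,$$
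*where $\lambda>1$ and $\varepsilon/L=|\eta|\le1$ for some nonzero field element $\eta$. Then $m\le D\log(L/\varepsilon)/\log\lambda$.*

*Proof.* Let $\rho\le D$ be the rank, and fix a determinant form on the column space. Choose $\rho$ columns of largest absolute determinant, and normalize this determinant to $1$. Multiply them by $\eta$. The resulting basis has entries of size at most $\varepsilon$ and determinant of size $|\eta|^\rho$.

Process the columns $i=1,\dots,m$ in order. Each current basis vector is an initial vector or a column $j<i$, so its $i$-th entry has size at most $\varepsilon$. Expand column $i$ in this basis. Since $|B_{ii}|\ge\lambda w\varepsilon$, some coefficient has size at least $\lambda$. Replacing the corresponding basis vector by column $i$ multiplies the absolute determinant by at least $\lambda$.

Every basis obtained consists of columns, some multiplied by $\eta$, so its determinant has size at most $1$. Hence $\lambda^m|\eta|^\rho\le1$. ∎

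## B. Proof

### B.1. Capacity

Suppose that $(z_1,k_1),\dots,(z_m,k_m)$ are inserted into the version-space pruner, each uncertified at insertion. Then there are $H_i\in\mathcal H$ with
$$N_{H_i}(z_j)\ge k_j\quad(j<i),\qquad N_{H_i}(z_i)\le k_i-1. \tag{5}$$

**(a)** The matrix $B_{ij}=\gamma^{C-k_j}H_i(z_j)$ has rank at most $d$. Use the ultrametric absolute value $\gamma^{\nu(\cdot)}$ on $\mathbb K$. By (5), Lemma A.2 applies with $L=1$, $\varepsilon=\gamma^C$, $\eta=\gamma^C$ and $\lambda=1/\gamma$. It gives $m\le dC$.

**(b)** Write $G=\langle\theta,\phi\rangle$, and let the prime $p$ divide $a$ with exponent $e$. The rational number $\langle\theta,a^{C-k}\phi(z)\rangle$ has $p$-adic valuation $e(C-k+N_G(z))$. A claim is therefore true exactly when this valuation is at least $eC$. That condition is preserved by integer combinations, so no false claim is certified.

Each insertion strictly enlarges the lattice generated by the stored vectors. Its covolume within its span starts at $1$. It is always at least $1$, because its square is a positive integer Gram determinant. At most $d$ insertions increase the rank, and each multiplies the covolume by at most $a^CR$. Every other insertion divides it by at least $2$. Thus $m\le d+d\log_2(a^CR)$. Lattice membership is decided in polynomial time by the Hermite normal form (Kannan & Bachem, 1979).

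**(c)** Let $J\ge1$ be the least integer with $\gamma^{J+1}\le(1-\gamma^2)/(8(d+1)^2)$, so that $J=O_\gamma(\log d)$. Put
$$P(y)=\prod_{s=1}^J(y^2-\gamma^{2s}),\qquad D=(d+1)^{2J},\qquad\delta=(1-\gamma^2)^J,\qquad\xi=\frac{\delta}{16JD}\le1-\gamma.$$
Allow each $H_i$ to differ from a linear function $\tilde H_i$ by at most $\gamma^C\xi$. Set $E_{ij}=\gamma^{1-k_j}H_i(z_j)$, and define $\tilde E$ in the same way from $\tilde H_i$. Then $|\tilde E_{ij}-E_{ij}|\le\xi$. Since $P$ has degree $2J$, the matrix $B_{ij}=P(\tilde E_{ij})$ has rank at most $D$. Note that $|P'|\le2J$ on $[-1,1]$.

- For $j<i$, (5) shows that $E_{ij}$ is a root of $P$ or has magnitude at most $\gamma^{J+1}$. Hence $|B_{ij}|\le\gamma^{J(J+1)}+2J\xi\le\delta/(4D)$.
- On the diagonal, $|E_{ii}|\ge1$. The polynomial $P$ is even and increases on $[\gamma,\infty)$, so $B_{ii}\ge P(1-\xi)\ge\delta-2J\xi\ge\delta/2$.
- Everywhere, $|\tilde E_{ij}|\le\gamma^{1-C}+\xi\le\gamma^{-C}$, so $|B_{ij}|\le\gamma^{-2JC}$.

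Lemma A.2, with the ordinary absolute value and $\lambda=2$, gives
$$m\le D\log_2\big(4D\gamma^{-2JC}/\delta\big)=C\,d^{O_\gamma(\log d)}.\qquad∎$$

### B.2. Failure Bound

Since $x_0$ is covered, some claim $(z,C)$ with $z\in A_0$ is false and hence uncertified. The time $t$ in step 2 therefore exists. We show that $N_G(z_t)\ge C-t$.

If $x_{t+1}$ is violating, (2) gives $N_G(z_t)=\infty$. If $t=C-1$, then $x_{t+1}$ is not a goal, and (2) gives $N_G(z_t)\ge1$. Otherwise, by the choice of $t$, all claims $(z,C-t-1)$ with $z\in A_{t+1}$ were certified. They are true, and (2) gives $N_G(z_t)\ge C-t$.

Each failure thus inserts a true uncertified claim, which can happen at most $\kappa$ times. ∎

### B.3. Balancing

**(a)** Let $H_1,\dots,H_k\in\mathcal H$, with $k\le d$, be a basis of the $\mathbb K$-span of $\mathcal H$. Choose $z_1,\dots,z_k$ minimizing $\nu(\det(H_i(z_j)))$. The minimum exists and is finite, because these valuations are nonnegative, discrete and not all infinite.

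By Cramer's rule, every $z$ has coefficients $\mu_j$ with $\nu(\mu_j)\ge0$ such that $H(z)=\sum_j\mu_jH(z_j)$ for all $H\in\mathcal H$. Record each $H(z_j)$, replacing it by $0$ when $N_H(z_j)\ge C$. There are at most $(2C+1)^d$ records. If $H$ and $H'$ have the same record, then $\nu(H(z)-H'(z))\ge C$ for all $z$, so their patterns agree.

**(b)** Choose a nonempty $V'\subseteq V$ maximizing the ratio $n/k$ of its size $n$ to its rank $k$ over $\mathbb K$. Then $n/k\ge|V|/d$, and every subset of $V'$ of rank $j$ has at most $jn/k$ elements. Fix a determinant form on the span of $V'$. For $c\in(\frac1e\mathbb Z)^{V'}$ and a basis $B\subseteq V'$, put
$$W_c(B)=\nu(\det B)+\sum_{H\in B}c_H,\qquad\Psi(c)=\min_BW_c(B)-\frac kn\sum_{H\in V'}c_H.$$

*The function $\Psi$ attains a maximum.* List $V'$ in order of increasing $c$, with values $c_{(1)}\le\dots\le c_{(n)}$, and select a basis greedily. The elements preceding its $i$-th member have rank $i-1$, so the position $p_i$ of that member satisfies $p_i\le\lfloor(i-1)n/k\rfloor+1$. Therefore
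$$\frac nk\,c_{(p_i)}\le\int_{(i-1)n/k}^{in/k}c_{(\lceil s\rceil)}\,ds.$$
Summing over $i$ gives $\sum_ic_{(p_i)}\le\frac kn\sum_Hc_H$. Hence $\Psi(c)\le\max_B\nu(\det B)$. Since $\Psi$ takes values in $\frac1{en}\mathbb Z$, it has a maximizer $c$.

*The maximizer is balanced.* Fix $z$, and let $S\subseteq V'$ be the set attaining $\hat N(z)$. If $\hat N(z)=\infty$, then $S=V'$ and we are done. Otherwise, let $B$ minimize $W_c$, take $H\in S$, and write $H=\sum_{b\in B}\mu_bb$. Whenever $\mu_b\ne0$, replacing $b$ by $H$ gives a basis, so minimality yields $\nu(\mu_b)+c_H\ge c_b$. The ultrametric inequality now gives
$$N_H(z)+c_H\ge\min_{b\in B}\big(N_b(z)+c_b\big).$$
Thus every minimizing basis meets $S$.

Increase $c$ by $1/e$ on $S$. Every minimizing basis gains at least $1/e$, and every other basis was already at least $1/e$ above the minimum. So $\Psi$ changes by at least $(1-k|S|/n)/e$. Maximality forces $|S|\ge n/k\ge|V|/d$. ∎

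### B.4. Logarithmic Dependence on the Deadline

The tests (4) depend only on the pattern of $H$, and the certificate passes them. Its representative is therefore never deleted.

Consider a failed episode of $T$ steps. Let $t$ be the first index such that $t=T-1$ or $\hat N(z_{t+1})>\hat N(z_t)-1$. We show that every $H\in V'$ attaining $\hat N(z_t)$ is deleted.

Suppose that $H$ passes the first test. The greedy choice gives $\hat N(z_0)\le C-1+c_H$, and the choice of $t$ gives $\hat N(z_t)\le\hat N(z_0)-t$. Hence
$$N_H(z_t)\le C-1-t.$$
The second test then fails at $t$ in each possible case.

- If $t<T-1$, every $z\in A_{t+1}$ satisfies $N_H(z)+c_H\ge\hat N(z_{t+1})>N_H(z_t)+c_H-1$. So $N_H(z_t)$ is below both terms of the minimum in (4).
- If $t=T-1$ and $x_T$ is violating, the test requires $N_H(z_t)\ge C$.
- If $t=T-1$ and the episode timed out, then $T=C$ and $N_H(z_t)=0$, while the test requires at least $1$.

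By Lemma 5.4, each failure deletes at least a fraction $1/d$ of $V$. After $m$ failures we have $1\le(2C+1)^d(1-1/d)^m$, so $m\le d^2\ln(2C+1)$. ∎

### B.5. Exact Solution of the Constrained Problem

**(a)** Let $[y]_k=y$ if $|y|>\gamma^k$, and $[y]_k=0$ otherwise. This map is nondecreasing and satisfies $[\gamma y]_k=\gamma[y]_{k-1}$. If $x'=f(z)$ is non-terminal, (3) gives
$$[G^*(z)]_k=\gamma\max_u[G^*(x',u)]_{k-1}. \tag{6}$$
For a pair resolved at time $t$, the learner knows $[G^*(z)]_{C-t}$. The pair is timely exactly when this number is positive. We distinguish three kinds of episodes.

*The episode ends in a violation.* The algorithm chooses a known negative pair only if all available pairs are known to be negative, which is not the case at $x_0$. Take the last $z_t$ that was not known to be negative. Its successor is violating or has only known negative actions. So $G^*(z_t)$ is negative and can be computed exactly, using (3) in the second case. It was therefore unknown. Insert it into the $G^*$ table.

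*There is no violation, and rule 1 was used.* Take its last use, at time $t$, and put $k=C-t$. The learner can compute $[G^*(z_t)]_k$. It is $1$ if $x_{t+1}$ is a goal, and it is $0$ if $k=1$ and $x_{t+1}$ is non-terminal. Otherwise every pair in $A_{t+1}$ was resolved, and (6) applies. If the result is nonzero, it is the exact value, and we insert it into the $G^*$ table. If it is zero, we insert the true uncertified claim $(z_t,k)$ into the pruner.

*Rule 1 was never used.* A timely pair exists at $x_0$. Every timely pair leads to a goal or to a state with a timely pair. Hence only rules 2 and 3 were used, and the episode succeeded. If rule 2 was used, all actions after its last use were optimal. The observed return from that time is then the exact value $Q_t^*(z_t)$, which we insert into the $Q^*$ table. If rule 2 was not used, the episode solved (1), and nothing is inserted.

Each insertion into a table increases its rank. The two tables therefore receive at most $d$ and $d'$ insertions, and the pruner receives at most $\kappa$. The three bounds follow.

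**(b)** Run Algorithm 2 with known negative pairs removed from each $A_t$. Suppose that an episode reaches a violating state, or a non-terminal state with no remaining pair. The preceding pair then has a computable negative value that was unknown. Insert it into the $G^*$ table, finish the episode arbitrarily, and leave $V$ unchanged. This occurs at most $d$ times and accounts for all violations.

Every other failure is a timeout with $A_0,\dots,A_C$ nonempty. We check that $G^*$ passes (4). The first test holds because positive pairs are never removed. For the second, use (3):

- If $G^*(z_t)>0$, the maximizing next pair is positive and belongs to $A_{t+1}$.
- If $G^*(z_t)<0$, every next pair has magnitude at least $|G^*(z_t)|/\gamma$.
- If $G^*(z_t)=0$, there is nothing to check.

The argument of B.4 bounds the number of these failures by $d^2\ln(2C+1)$. ∎

### B.6. Horizon-Free Safety

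The learner stores pairs at which $G<0$. It calls $z$ *excluded* if every $H\in\mathcal H$ that is negative on the stored pairs is negative at $z$. It chooses a non-excluded pair whenever one exists, as is always the case initially.

After a violation, it stores the last non-excluded pair chosen. The observed successor of this pair was violating or had only negative actions, so the pair is indeed negative. After $m$ violations, there are thus $z_i$ and $H_i\in\mathcal H$ with $H_i(z_j)<0$ for $j<i$ and $H_i(z_i)\ge0$.

Write $\gamma=a/b$ in lowest terms, and take a prime $\ell$ dividing $a^2+ab+b^2$. Then $\ell$ is odd, $\ell\nmid ab$, and $\gamma^3\equiv1\pmod\ell$. For $y\in\Gamma$, the residue of $y^3+1$ is therefore $0$, $1$ or $2$ according as $y$ is negative, zero or positive.

The matrix $(H_i(z_j)^3+1)$ is triangular modulo $\ell$ with nonzero diagonal, so its real rank is $m$. Expanding the cube shows that this rank is at most $\binom{d+2}{3}+1$. ∎

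### B.7. Optimality

Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^d$, and hide nonnegative integers $n_1,\dots,n_m$. The system has a goal $y_0$ and states $y_1,y_2,\dots$. The single action at $y_j$ leads to $y_{j-1}$ and has feature $\gamma^{j-1}e_0$.

An initial state consists of a nonempty set $I\subseteq\{1,\dots,m\}$ of actions and thresholds $\tau_i\in\{0,\dots,C-1\}$. Action $i$ has feature $\gamma^{C-1-\tau_i}e_i$, and its possible successors are the $y_j$ with $j\le C-1-\tau_i+n_i$. The vector $\theta=(1,\gamma^{n_1},\dots,\gamma^{n_m})$ defines a certificate. It covers the state when $n_i\le\tau_i$ for some $i\in I$. The adversary answers action $i$ with $y_0$ if $n_i\le\tau_i$. Otherwise it answers with $y_C$, and the episode fails.

For $C\ge m$, put $L=\lfloor\log_mC\rfloor$. Draw independent uniform bijections $\sigma_1,\dots,\sigma_L$ from the actions to $\{0,\dots,m-1\}$, and set $n_i=\sum_l\sigma_l(i)m^{L-l}$. Run phases $(l,j)$, with $1\le l\le L$ and $0\le j<m$, in lexicographic order. Phase $(l,j)$ presents $m-j$ times the state
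$$I=\{i:\sigma_l(i)\ge j\},\qquad\tau_i=\sum_{l'<l}\sigma_{l'}(i)m^{L-l'}+(j+1)m^{L-l}-1.$$
Its only successful action is $\sigma_l^{-1}(j)$.

This state and all earlier observations are determined by the learner's randomness, by $\sigma_1,\dots,\sigma_{l-1}$, and by $\sigma_l^{-1}(0),\dots,\sigma_l^{-1}(j-1)$. Given these, the successful action is uniform in $I$. The phase therefore costs at least $(m-j-1)/2$ failures in expectation. Summing gives $Lm(m-1)/4$.

For $C\le m$, take $L=1$ and run only the phases with $j<C$. Their total is at least $C(m-1)/4$. ∎

### B.8. Arithmetic of the Discount Factor

**(a)** The algebraic integer $-1/\gamma$ is an eigenvalue of an integer companion matrix $T$, with some eigenvector $v$. Write $T=T^+-T^-$ with nonnegative integer matrices. Then $(v,-v)$ is an eigenvector, with the same eigenvalue, of
$$\begin{pmatrix}T^+&T^-\\T^-&T^+\end{pmatrix}.$$
Choose $s$ larger than all entries. Replace each entry $t$ by an $s\times s$ circulant $0/1$ matrix with zero diagonal and row sums $t$. This gives a $0/1$ matrix $A$ of some order $n\ge4$, with zero diagonal and eigenvalue $-1/\gamma$.

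Hence $B=(I+\gamma A)^{\otimes j}$ has order $n^j$ and rank at most $(n-1)^j$. Its diagonal entries are $1$, and its other entries lie in $\{0,\gamma,\gamma^2,\dots\}$.

Take one initial state with $n^j$ actions, and hide a uniform index $i$. Action $i$ leads to the goal. Every other action leads to a state $y$, whose single action leads to the goal. Assigning $B_{iu}$ to action $u$ and $1$ to the action at $y$ gives a certificate. A rank factorization of $B$ makes it linear in $(n-1)^j+1$ features that do not depend on $i$. With $C=1$, finding $i$ costs at least $(n^j-1)/2$ expected failures. Padding the features gives the bound for all $d$, with $1+\alpha=\log n/\log(n-1)$.

**(b)** Consider a graph with $n$ vertices and diameter at most $C$, such that
$$q^{-\operatorname{dist}(x,y)}=\langle\chi(x),\chi(y)\rangle \tag{7}$$
for some vectors $\chi(x)\in\mathbb R^d$. The actions at $x$ are its neighbors $y$, with features $\chi(y)$. Fix $x_0$, hide a uniform vertex $y^*\ne x_0$, and redirect all moves into $y^*$ to the goal. Then $G^*(x,y)=\langle\chi(y^*),\chi(y)\rangle$, and $G^*$ is a certificate covering $x_0$.

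Until the learner tries $y^*$, its observations do not depend on $y^*$. An episode tries at most $C$ vertices. The expected number of failures is therefore at least $n/(2C)-1$.

Put $m=\lfloor\frac12\log_qd\rfloor\le C$. Two classical graphs of diameter at most $m$ satisfy (7) in dimension $q^{2m}\le d$.

- *Permutations of $m$ points, adjacent when they differ by a transposition.* Here $\operatorname{dist}(\sigma,\tau)$ equals $m$ minus the number of cycles of $\sigma^{-1}\tau$. Exactly $q^{m-\operatorname{dist}(\sigma,\tau)}$ of the $q$-colorings $w$ of the points satisfy $w\circ\sigma=w\circ\tau$. Take $\chi(\sigma)=q^{-m/2}(\mathbf 1[w\circ\sigma=w'])_{w,w'}$. Then $n=m!=d^{\Omega(\log\log d)}$.
- *For a prime power $q$, matrices in $\mathbb F_q^{m\times m}$, adjacent when their difference has rank one* (Delsarte, 1978). Here $\operatorname{dist}(X,Y)=\operatorname{rank}(X-Y)$. Exactly $q^{m-\operatorname{dist}(X,Y)}$ vectors $w$ satisfy $Xw=Yw$. Take $\chi(X)=q^{-m/2}(\mathbf 1[Xw=w'])_{w,w'}$. Then $n=q^{m^2}=d^{\Omega(\log d)}$. ∎

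### B.9. Other Encodings

**(a)** Apply the hidden-vertex construction of B.8 to the hypercube $\{\pm1\}^{d-1}$. The distance $(d-1-\langle y,y^*\rangle)/2$ is linear in the features $(1,y)$, and there are $2^{d-1}-1$ candidates for $y^*$.

**(b)** Take $e^{\Omega_\gamma(d)}$ unit vectors with $\gamma^2\le\langle v_i,v_j\rangle\le\gamma$ for $i\ne j$. One may use $v_i=(\sqrt\mu,\sqrt{1-\mu}\,w_i)$, where $\mu=(\gamma+\gamma^2)/2$ and the $w_i$ are nearly orthogonal random unit vectors.

The states are $(s,i)$ with $0<s\le1$, and the initial state is $(1,1)$. Action $j\ne i$ has feature $s\langle v_i,v_j\rangle v_j$. A hidden action $j^*\ne1$ reaches the goal and pays $s\langle v_i,v_{j^*}\rangle$. Every other action pays $0$ and leads to $(s\langle v_i,v_j\rangle/\gamma,\,j)$.

For $j\ne j^*$ we have $\max_{l\ne j}\langle v_j,v_l\rangle\langle v_l,v_{j^*}\rangle=\langle v_j,v_{j^*}\rangle$. So the bounded function $\langle v_{j^*},\phi\rangle$ satisfies the Bellman optimality equation and is the optimal action value. The initial value is at least $\gamma^2$, but no observation depends on $j^*$ until that action is played. ∎
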